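\documentclass{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thrm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\newtheorem{cor}[thrm]{Corollary}
\newcommand{\proof}{\noindent\textsc{Proof.\ }}
\newcommand{\qed}{\hspace*{\fill}$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\class}{\mathfrak{A}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{\Large\textbf{Conservatism of the Circle Criterion and Duration of\\
Transient Regimes in Discrete Systems: the Sharp Order}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{\centering\normalsize ABSTRACT}
Discrete Lur'e systems without direct feedthrough are considered, with $m$ scalar
time-varying nonlinearities in symmetric sectors. Let such a system be absolutely
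stable with time constant at most $L\ge1$, that is, with joint spectral radius at most
$e^{-1/L}$. The largest factor by which the sectors may have to be narrowed before the
circle criterion, with constant diagonal multipliers, recognizes stability is shown to
equal $\min\{L^{1/2},(mL)^{1/3}\}$ up to absolute constants. The dimension of the state
does not enter. For one nonlinearity the factor is asymptotic to $(32L/27\pi)^{1/3}$.
The general upper bounds follow from a priori estimates, in terms of the overshooting
measure, for the amplitudes of regimes that obey the sector constraints only in the mean
square.

\section*{\centering\normalsize INTRODUCTION}
Kozyakin, Kuznetsov and Pokrovskii \cite{KKP} showed that the mere stability of a
quasi-controllable family of matrices yields a bound for the amplitudes of all its
transient regimes. To use such a bound one must first verify stability. For systems with
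a sector nonlinearity they do this by the circle criterion \cite[Corollary~6]{KKP}. The
criterion is only sufficient, and so it is natural to ask how much is lost at this step.

The question of how conservative the circle criterion can be was raised by Megretski
\cite{Meg}. Rump \cite{Rump} answered in the negative the problem on circulant matrices
to which Megretski had related the existence of a universal bound. The criterion is
known to be exact if the nonlinearities are replaced by time-varying operators with
memory \cite{MT,Sha}. Matrix inequalities of this type are also within an absolute
factor of \emph{quadratic} stability \cite{BN}. Neither fact compares the criterion with
absolute stability itself. The general comparisons of quadratic and absolute stability
lose, in the rate of decay, the square root of the dimension \cite{AS} or of the number
of matrices \cite{BlN}, so they say nothing near the boundary of stability. Among recent
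results, Kharitenko \cite{Kha} proved that the O'Shea--Zames--Falb test for monotone
nonlinearities is not necessary, and Li and Zhou \cite{LZ} found the exact loss of
quadratic estimates for the peak of a single matrix.

A simple system shows what may happen. Let a signal circulate, changing its sign, in a
delay line whose delay jitters between $T$ and $T+1$ ticks:
\begin{equation}\label{jitter}
w_j=-\frac{1+\delta_j}{2}\,w_{j-T}-\frac{1-\delta_j}{2}\,w_{j-T-1},
\qquad |\delta_j|\le1 .
\end{equation}
The amplitude of the signal never grows, so any additional damping makes the system
absolutely stable. If the damping is weak, the circle criterion misses this by a factor
of order $T$. As we shall see, a damping of order $T^{-3}$ per tick is weak enough.

Is a large conservatism of the criterion always tied to long transients, and if so, how
long must they be? For one nonlinearity the standard mean-square argument with random
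gains bounds the conservatism by $\sqrt{L/2}$, where $L$ is the time constant of the
system. This turns out to be the wrong order. The main result of the paper is the
following: \emph{for discrete systems of arbitrary dimension, with $m$ time-varying
nonlinearities in symmetric sectors and time constant at most $L\ge1$, the greatest
possible conservatism of the circle criterion lies between $\Theta/5$ and $11\Theta$,
where $\Theta=\min\{L^{1/2},(mL)^{1/3}\}$.} Thus a cube root law holds for any fixed
number of nonlinearities, and a square root law holds uniformly in their number. For
$m=1$ the asymptotic constant is found as well, and the delay line (\ref{jitter}) is
asymptotically the worst system.

The two laws have different sources. The square root comes from Parseval's identity and
Grothendieck's inequality. The latter is applied once for each passage through the
nonlinearities, as one would iterate Krivine's theorem on operators in Banach lattices
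(see \cite{Pis}). The cube root comes from an isoperimetric argument. Its idea, to play
a linear functional against a quadratic one, is borrowed from the proof by Paterson,
Peres, Thorup, Winkler and Zwick \cite{PPTWZ} that a stack of $n$ blocks has overhang
$O(n^{1/3})$.

\section*{\centering\normalsize LUR'E SYSTEMS AND THEIR VECTOR REGIMES}
This section defines the measure of conservatism and relates it to solutions with
vector-valued coordinates. It also describes the systems on which the estimates will be
attained.

\subsection*{\normalsize Definitions and first properties}
Let $A$, $B$, $C$ be real matrices of sizes $N\times N$, $N\times m$, $m\times N$. The
\emph{system} $(A,B,C)$ is given by the relations
\begin{equation}\label{sys}
x(n+1)=Ax(n)+Bu(n),\qquad y(n)=Cx(n),\qquad |u_i(n)|\le|y_i(n)|\quad(1\le i\le m).
\end{equation}
Arbitrary finite sectors reduce to this form by moving their midpoints into $A$ and
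rescaling. With (\ref{sys}) we associate the family
$$
\class=\{A+B\Delta C:\ \Delta=\diag(\pm1,\dots,\pm1)\}.
$$
The solutions of (\ref{sys}) are generated by products of matrices from the convex hull
of $\class$. The Euclidean norm of a vector is denoted by $|\cdot|$.

As in \cite{KKP}, the \emph{overshooting measure} $\chi\in[1,\infty]$ is the least
constant such that $|x(n)|\le\chi|x(0)|$ for all solutions and all $n\ge0$. Let $\rho$
be the joint spectral radius of $\class$. It is the infimum of those $q>0$ for which the
system $(A/q,B/q,C)$ has a finite overshooting measure. We say that the system has
\emph{time constant at most $L$} if $\rho\le e^{-1/L}$.

If $\rho<1$, the eigenvalues of $A$ lie in the open unit disc. In this case put
$$
G(z)=C(zI-A)^{-1}B,\qquad h=\inf_D\,\max_{|z|=1}\|DG(z)D^{-1}\|_2 ,
$$
where $D$ runs over the positive diagonal matrices and $\|\cdot\|_2$ is the spectral
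norm. For the sectors $|u_i|\le\eta|y_i|$ the \emph{circle criterion} is the inequality
$\eta h<1$. Since the system is in fact stable for $\eta=1$, the number $h$ measures the
conservatism of the criterion. Denote by $\Gamma_m(L)$ the supremum of $h$ over all
systems, of all dimensions $N$, with $m$ nonlinearities and time constant at most $L$.

A \emph{vector regime of gain $\eta$} is a sequence of real matrices $X(n)$, $U(n)$ of
sizes $N\times d$, $m\times d$, with $d$ arbitrary, such that
\begin{equation}\label{vec}
X(n+1)=AX(n)+BU(n),\qquad Y(n)=CX(n),\qquad |U_i(n)|\le\eta|Y_i(n)|\quad(1\le i\le m).
\end{equation}
Here $U_i$, $Y_i$ are the rows of $U$, $Y$. The \emph{amplitude} of the regime is the
Frobenius norm $\|X(n)\|$. Complex solutions with complex gains of modulus at most
$\eta$ are vector regimes with $d=2$. Square integrable random solutions with
$\E u_i(n)^2\le\eta^2\E y_i(n)^2$ are also vector regimes on each finite interval of
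time, with $\|X(n)\|^2=\E|x(n)|^2$.

The next lemma is a form of the known exactness of the criterion for operators with
memory \cite{MT,Sha}. We include its short proof.

\begin{lem}\label{dual}
Let $\rho<1$ and $\eta h\ge1$. Then there is a vector regime of gain $\eta$ with constant
nonzero amplitude. If $m=1$, it can be taken with $d=2$.
\end{lem}

\proof
Consider the compact set $\mathcal V\subset\R^m$ of vectors with coordinates
$\eta^2|(G(z)u)_i|^2-|u_i|^2$, where $|z|=1$, $u\in\CC^m$, $|u|=1$. Suppose that its
convex hull misses the nonnegative orthant. Then some linear functional with
coefficients $d_i\ge0$ is negative on $\mathcal V$, and by compactness we may take all
$d_i>0$. The matrix $D=\diag(\sqrt{d_i})$ then gives $\eta h<1$, a contradiction.

Hence there are finitely many points $z_j$ of the unit circle and nonzero vectors
$u^j\in\CC^m$ with
$$
\sum_j|u_i^j|^2\le\eta^2\sum_j|(G(z_j)u^j)_i|^2\qquad(1\le i\le m).
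$$
Take as the columns of $U(n)$ and $X(n)$ the real and imaginary parts of $z_j^nu^j$ and
$z_j^n(z_jI-A)^{-1}Bu^j$ respectively. This is a vector regime of constant amplitude.
The amplitude is nonzero because $U(n)\ne0$ forces $Y(n)\ne0$. For $m=1$ a single point
$z$ with $|G(z)|=h$ suffices. \qed

\subsection*{\normalsize Examples}
\begin{ex}\label{delay}
For every $m\ge1$ and every odd $Q\ge3$ there are a system with $m$ nonlinearities,
$N=(Q+1)/2$ and $\chi<\infty$, and a complex number $\delta$ depending only on $Q$, with
the following properties. First,
\begin{equation}\label{delta}
|\delta|\le\frac3Q,\qquad |\delta|\sim\frac{3\pi}{4Q}\quad(Q\to\infty).
\end{equation}
Second, the matrix $A+\delta BC$ has an eigenvalue $\lambda$ with
\begin{equation}\label{lambda}
\log|\lambda|=\frac{\pi^2}{2Q^3}\min\Big\{m,\frac{Q-1}2\Big\}
\ge\min\Big\{\frac m{Q^3},\frac1{Q^2}\Big\}.
\end{equation}
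\end{ex}

\proof
Put $T=(Q-1)/2$. We may assume $m\le T$, since zero columns of $B$ and zero rows of $C$
can be added. Let one step of the system consist of $m$ ticks of (\ref{jitter}), with
the state $x(n)=(w_{nm-1},\dots,w_{nm-T-1})$. The new values are
$$
w_j=-\tfrac12(w_{j-T}+w_{j-T-1})-u_j,\qquad
|u_j|\le\big|\tfrac12(w_{j-T}-w_{j-T-1})\big|,\qquad nm\le j<nm+m.
$$
As $m\le T$, the values $w_{j-T}$ and $w_{j-T-1}$ are coordinates of $x(n)$. So this is
a system of the form (\ref{sys}). The maximum norm of the state does not increase, whence
$\chi<\infty$.

Put $s=\pi^2/(4Q^2)$ and $\zeta=(s+\pi i)/Q$. The sequence $w_j=e^{2\zeta j}$ satisfies
the recurrence (\ref{jitter}) with the constant gain
$$
\delta=\frac{e^s-\cosh\zeta}{\sinh\zeta}=\frac{e^s-1}{\sinh\zeta}-\tanh\frac\zeta2 .
$$
This gives the eigenvalue $\lambda=e^{2\zeta m}$, and (\ref{lambda}) follows because
$T\ge Q/3$. For $Q\ge3$ we have
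$$
|\delta|\le\frac{e^s-1}{\sin(\pi/Q)}+\tan\frac{|\zeta|}2\le\frac{1.1}Q+\frac{1.8}Q .
$$
As $Q\to\infty$, we have $e^s-\cosh\zeta\sim3\pi^2/(4Q^2)$ and $|\sinh\zeta|\sim\pi/Q$.
This proves (\ref{delta}). \qed

\begin{ex}\label{desyn}
Let $F=(f_{ij})$ be a real $N\times N$ matrix. Consider the desynchronized system in
which, at each instant, an arbitrary set of components is updated by the rule
$x_i(n+1)=\sum_jf_{ij}x_j(n)$ and the other components keep their values. Its transition
matrices form the family $\class$ of the system with $m=N$, $A=(F+I)/2$, $B=I$,
$C=(F-I)/2$.
\end{ex}

\section*{\centering\normalsize THE CIRCLE CRITERION AND THE DURATION OF TRANSIENTS}
We first state the main estimates and draw consequences from them. The two amplitude
estimates on which they rest are proved afterwards.

\subsection*{\normalsize A priori estimates}
\begin{thrm}\label{main}
Let $m\ge1$, $L\ge1$ and $\Theta=\min\{L^{1/2},(mL)^{1/3}\}$. Then
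$$
\frac{\Theta}{5}\le\Gamma_m(L)\le\min\{11L^{1/2},\,2(mL)^{1/3}\}.
$$
\end{thrm}

\begin{thrm}\label{ampl}
Let the system {\rm(\ref{sys})} have a finite overshooting measure $\chi$. Then every
vector regime of gain $\eta$ satisfies, for all $n\ge0$,
\begin{align}
\|X(n)\|&\le2\chi\,e^{3m\eta^3n}\,\|X(0)\|&&\text{if }0<\eta\le\tfrac12,\label{cubic}\\
\|X(n)\|&\le7\chi\,e^{102\eta^2n}\,\|X(0)\|&&\text{for every }\eta>0.\label{quadr}
\end{align}
\end{thrm}

The order $\min\{m\eta^3,\eta^2\}$ of the exponent cannot be improved for any $m$ and
$\eta\le1/2$. Indeed, take an odd $Q$ between $3/\eta$ and $4/\eta$. Then
Example~\ref{delay} gives a regime of gain $\eta$ whose exponent of growth is at least
$\min\{m\eta^3,\eta^2\}/64$.

\medskip
\noindent\textsc{Proof of Theorem \ref{main}.}
Take a system with $\rho\le e^{-1/L}$ and $h>0$. Let $X(n)$, $U(n)$ be the regime of
Lemma~\ref{dual} for $\eta=1/h$. If $q>e^{-1/L}$, then $q^{-n}X(n)$, $q^{-n}U(n)$ is a
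regime of the same gain for the system $(A/q,B/q,C)$, whose overshooting measure is
finite. Apply Theorem~\ref{ampl}, let $n\to\infty$, and then let $q\to e^{-1/L}$. We get
$h^2\le102L$, and also $h^3\le3mL$ unless $h<2$. The upper bound follows.

For the lower bound put $q=e^{-1/L}$. Suppose that $\Theta\ge3$, and let $Q$ be the
largest odd integer not exceeding $\Theta$. Then $Q\ge3\Theta/5$. With $(A,B,C)$ from
Example~\ref{delay}, the system $(qA,qB,C)$ has time constant at most $L$. By
(\ref{lambda}), the eigenvalue $z=q\lambda$ of $qA+\delta qBC$ satisfies $|z|\ge1$. For
the corresponding eigenvector $x$ we have $x=\delta(zI-qA)^{-1}qBCx$. Hence $Cx\ne0$,
and $1/\delta$ is an eigenvalue of the transfer matrix $G(z)$ of $(qA,qB,C)$. By the
maximum principle, $h\ge1/|\delta|\ge Q/3\ge\Theta/5$.

If $\Theta<3$, take the scalar system $A=0$, $B=q$, $C=1$, completed by idle
nonlinearities. For it $h=e^{-1/L}\ge\min\{3,L^{1/2}\}/5\ge\Theta/5$. \qed

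The constant $\chi$ in Theorem~\ref{ampl} can be replaced by a finitely defined
quantity. Recall from \cite{KKP} that a finite family $\mathfrak B$ of $N\times N$
matrices is \emph{quasi-controllable} if it has no nonzero proper common invariant
subspace. Its measure of quasi-controllability $\sigma_p(\mathfrak B)$ is the largest
$t$ such that, for every unit vector $x$, the ball of radius $t$ lies in the absolutely
convex hull of the images of $x$ under products of at most $p$ factors. By Theorems 2, 4
and 8 of \cite{KKP}, a quasi-controllable family with joint spectral radius at most $1$
has overshooting measure at most $1/\sigma_p(\mathfrak B)<\infty$ for every $p\ge N-1$.

\begin{cor}\label{qc}
Let the system {\rm(\ref{sys})} have time constant at most $L\ge1$, let $\class$ be
quasi-controllable, and let $p\ge N-1$. Then every vector regime of gain
$\eta\le1/(15\Theta)$ satisfies
$$
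\|X(n)\|\le\frac{7\,e^{-n/(2L)}}{\sigma_p(e^{1/L}\class)}\,\|X(0)\|,\qquad n=0,1,\dots
$$
\end{cor}

\proof
Apply Theorem~\ref{ampl} to the system $(e^{1/L}A,e^{1/L}B,C)$, and note that
$\eta\le1/2$ and $\min\{3m\eta^3,102\eta^2\}\le1/(2L)$. \qed

\subsection*{\normalsize Proof of the estimate (\ref{cubic})}
The plan is as follows. For $\xi\in\R^d$ the pair $X(n)\xi$, $U(n)\xi$ satisfies
(\ref{sys}) at the instant $n$ unless $\xi$ falls into one of $m$ thin wedges. A vector
inside a wedge can be split into vectors outside it. We shall show that, on average,
each wedge costs only $O(\eta^3)$.

Adding a zero column if necessary, assume $d\ge2$. An \emph{$\eta$-wedge} is a subset of
$\R^d$ given in some orthonormal coordinates by $|\xi_1|<\eta|\xi_2|$. For a wedge $W$
and a seminorm $v$ on $\R^d$ put
$$
S_Wv(\xi)=\inf\Big\{\sum_kv(\xi^k):\ \xi=\sum_k\xi^k,\ \ \xi^k\notin W\Big\},
$$
where the sums are finite. Then $S_Wv$ is a seminorm, $S_Wv\ge v$, and $S_Wv=v$ outside
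$W$. The map $S_W$ is monotone and positively homogeneous.

\begin{lem}\label{split}
Let $\chi<\infty$, and let $X(n)$, $U(n)$ be a vector regime of gain $\eta<1$. Then there
are $\eta$-wedges $W_0,W_1,\dots$ with the following property. If $v_0$ is a seminorm
with $v_0(\xi)\ge|X(0)\xi|$, and $v_{j+1}=S_{W_j}v_j$, then
$$
|X(n)\xi|\le\chi\,v_{nm}(\xi)\qquad(\xi\in\R^d,\ n\ge0).
$$
\end{lem}

\proof
Let $y,u\in\R^d$, $y\ne0$ and $|u|\le\eta|y|$. The inequality
$|\langle y,\xi\rangle|<|\langle u,\xi\rangle|$ means that $\langle y-u,\xi\rangle$ and
$\langle y+u,\xi\rangle$ have opposite signs. In suitable coordinates it reads
$|\xi_1|<\tan(\alpha/2)|\xi_2|$, where $\alpha$ is the angle between $y-u$ and $y+u$.
Since
$$
\cos\alpha=\frac{|y|^2-|u|^2}{|y-u|\,|y+u|}\ge\frac{|y|^2-|u|^2}{|y|^2+|u|^2}
\ge\frac{1-\eta^2}{1+\eta^2},
$$
we have $\tan(\alpha/2)\le\eta$. So for all $n\ge0$ and $1\le i\le m$ there is an
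$\eta$-wedge $W_{nm+i-1}$ outside which $|U_i(n)\xi|\le|Y_i(n)\xi|$. (If $Y_i(n)=0$, any
wedge will do.)

Let $|x|_*$ be the supremum of $|x(n)|$ over all $n\ge0$ and all solutions of
(\ref{sys}) with $x(0)=x$. This is a norm with $|x|\le|x|_*\le\chi|x|$. Moreover,
$|Ax+Bu|_*\le|x|_*$ whenever $|u_i|\le|(Cx)_i|$ for all $i$. Put
$V_n(\xi)=|X(n)\xi|_*$. By monotonicity it suffices to prove that
\begin{equation}\label{step}
V_{n+1}\le S_{W_{nm+m-1}}\cdots S_{W_{nm}}V_n .
\end{equation}

Fix $\xi$ and unfold the $m$ infima on the right. We obtain a decomposition
$\xi=\sum_k\xi^k$ for which $\sum_kV_n(\xi^k)$ is arbitrarily close to the right side of
(\ref{step}) at $\xi$. For each $i$ its terms can be collected into groups whose sums
$\tilde\xi^l$ lie outside $W_{nm+i-1}$. Therefore
$$
|U_i(n)\xi|\le\sum_l|U_i(n)\tilde\xi^l|\le\sum_l|Y_i(n)\tilde\xi^l|
\le\sum_k|Y_i(n)\xi^k| .
$$
Hence $U(n)\xi=\sum_ku^k$ for some vectors $u^k\in\R^m$ with
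$|u_i^k|\le|Y_i(n)\xi^k|$. Now
$$
V_{n+1}(\xi)=\Big|\sum_k\big(AX(n)\xi^k+Bu^k\big)\Big|_*\le\sum_kV_n(\xi^k),
$$
and (\ref{step}) follows. \qed

In the rest of this subsection $\E$ is the integral with respect to the standard
Gaussian density $\gamma$ on $\R^d$. For an even Lipschitz function $f$, the expansion
in Hermite polynomials gives the Poincar\'e inequality
\begin{equation}\label{poin}
\E f^2-(\E f)^2\le\tfrac12\,\E|\nabla f|^2 .
\end{equation}
Put
$$
J(f,g)=\E\big(\langle\nabla f,\nabla g\rangle-fg\big),\qquad J(f)=J(f,f),\qquad
\Psi(f)=2(\E f)^2+J(f).
$$
By (\ref{poin}), every seminorm $v$ satisfies $\Psi(v)\ge(\E v)^2$. For $d=2$ the numbers
$\E v$ and $-J(v)$ are proportional to the perimeter and the area of the convex set with
support function $v$.

\begin{lem}\label{energy}
Let $W$ be an $\eta$-wedge, $v$ a seminorm, $\tilde v=S_Wv$ and $\varphi=\tilde v-v$.
Then
\begin{equation}\label{area}
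J(\tilde v)\le J(v)-J(\varphi).
\end{equation}
If $\eta\le1/2$, then $\Psi(\tilde v)\le(1+5\eta^3)\Psi(v)$.
\end{lem}

\proof
By homogeneity, $\langle\xi,\nabla\tilde v\rangle=\tilde v$ almost everywhere. Hence
$$
J(\tilde v,\varphi)=\int\langle\nabla\tilde v,\nabla(\varphi\gamma)\rangle\,d\xi\le0 .
$$
The inequality holds because the distributional Laplacian of the convex function
$\tilde v$ is nonnegative, while $\varphi\gamma$ is nonnegative, Lipschitz, and rapidly
decreasing together with its gradient. Since
$J(v)=J(\tilde v)-2J(\tilde v,\varphi)+J(\varphi)$, we obtain (\ref{area}).

Put $M=\E v$ and $s=\E\varphi$. In the plane of $\xi_1,\xi_2$ the wedge consists of two
sectors of half-angle $\arctan\eta\le\eta$. Let $r$ be the polar radius in this plane,
and let $\theta$ be the angle measured from the bisector of the relevant sector. The
function $\varphi$ vanishes outside $W$, so integration by parts in $\theta$ gives
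$s=-\E(\mathbf 1_W\,\theta\,\partial_\theta\varphi)$. Further,
$|\partial_\theta\varphi|\le r|\nabla\varphi|$, and
$$
\E(\mathbf 1_W\theta^2r^2)\le2\cdot\frac{2}{2\pi}\cdot\frac{2\eta^3}3=\frac{4\eta^3}{3\pi}.
$$
By the Cauchy--Schwarz inequality, $s^2\le\frac{4\eta^3}{3\pi}\E|\nabla\varphi|^2$. Then
(\ref{poin}) yields
$$
J(\varphi)\ge\tfrac12\E|\nabla\varphi|^2-s^2\ge\Big(\frac{3\pi}{8\eta^3}-1\Big)s^2 .
$$
Using (\ref{area}) and $\eta\le1/2$, we conclude that
$$
\Psi(\tilde v)-\Psi(v)\le4Ms+3s^2-\frac{3\pi}{8\eta^3}s^2
\le4Ms-\frac{4}{5\eta^3}s^2\le5\eta^3M^2\le5\eta^3\Psi(v).
$$
\qed

To finish, take $v_0(\xi)=|X(0)\xi|$ in Lemma~\ref{split}. Then
$\Psi(v_0)\le\E v_0^2+\E|\nabla v_0|^2\le2\|X(0)\|^2$. Jensen's inequality, applied to
the vector of absolute values of the coordinates of $X(n)\xi$, gives
$\E|X(n)\xi|\ge\sqrt{2/\pi}\,\|X(n)\|$. By Lemmas \ref{split} and \ref{energy},
$$
\|X(n)\|\le\sqrt{\pi/2}\;\chi\,\Psi(v_{nm})^{1/2}
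\le\sqrt\pi\,\chi\,(1+5\eta^3)^{nm/2}\|X(0)\| .
$$
This implies (\ref{cubic}). \qed

\subsection*{\normalsize Proof of the estimate (\ref{quadr})}
Fix $n\ge1$. Let $t=(t_1,\dots,t_k)$, where $0\le t_1<\dots<t_k<n$. Denote by
$\Pi_t(\Delta_1,\dots,\Delta_k)$ the product of $n$ factors, with time increasing from
right to left, in which the factor at the instant $t_j$ is $B\Delta_jC$ and all other
factors equal $A$. In the next lemma the gain used at an instant may depend on how many
gains were used before it. A solution of (\ref{sys}) does not have this freedom.

\begin{lem}\label{parseval}
Let $1\le k\le n$, and let $\Delta_s^j$ $(0\le s<n$, $1\le j\le k)$ be diagonal matrices
with entries in $[-1,1]$. Then for all $x,p\in\R^N$
$$
\sum_{t_1<\dots<t_k}\big|p^T\Pi_t(\Delta^1_{t_1},\dots,\Delta^k_{t_k})x\big|
\le\chi\,|p|\,|x|\Big(\frac{32en}k\Big)^{k/2}.
$$
\end{lem}

\proof
Assume $|p|=|x|=1$ and put $c_t=p^T\Pi_t(\Delta^1_{t_1},\dots,\Delta^k_{t_k})x$. Cut
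$\{0,\dots,n-1\}$ into $k$ consecutive blocks, each of length at most $\ell=2n/k$. The
\emph{pattern} of $t$ is the list $(k_1,\dots,k_k)$ of the numbers of its entries in the
blocks. There are at most $\binom{2k-1}{k}\le4^k$ patterns.

Fix a pattern. It determines the set $I_\nu$ of those $k_\nu$ indices $j$ for which
$t_j$ lies in the block $\nu$. To each instant $s$ of this block assign a label $j(s)$,
chosen uniformly from $I_\nu$ and independently of the other labels. If $I_\nu$ is
empty, put $j(s)=1$. For any labels, the multi-affine function
$$
\varepsilon\mapsto p^T\big(A+\varepsilon_{n-1}B\Delta_{n-1}^{j(n-1)}C\big)\cdots
\big(A+\varepsilon_0B\Delta_0^{j(0)}C\big)x
$$
is bounded in modulus by $\chi$ on $\{-1,1\}^n$. By Parseval's identity, the sum of the
squares of its coefficients is at most $\chi^2$.

Let $t$ have the chosen pattern. The coefficient of
$\varepsilon_{t_1}\cdots\varepsilon_{t_k}$ equals $c_t$ if $j(t_l)=l$ for all $l$. This
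event has probability $\prod_\nu k_\nu^{-k_\nu}$, where $0^0=1$. Averaging over the
labels, we find that $\sum c_t^2\le\chi^2\prod_\nu k_\nu^{k_\nu}$, the sum being taken
over the tuples with this pattern. There are at most $\prod_\nu\ell^{k_\nu}/k_\nu!$ such
tuples. Since $k_\nu^{k_\nu}/k_\nu!\le e^{k_\nu}$, the Cauchy--Schwarz inequality gives
$\sum|c_t|\le\chi(e\ell)^{k/2}$. It remains to sum over the patterns. \qed

We use Grothendieck's inequality in the following equivalent form (see \cite{Pis}).
There is a constant $K_G<1.783$ such that any finite Gram matrix of real unit vectors,
divided by $K_G$, is a convex combination of matrices $(\varepsilon_i\varepsilon'_j)$
with $\varepsilon_i,\varepsilon'_j=\pm1$. Consequently, on any finite subset of $\R^d$
there is a pair of random real functions $f$, $g$ with
\begin{equation}\label{groth}
|f(a)|\le|a|,\qquad|g(b)|\le|b|,\qquad\langle a,b\rangle=K_G\,\E f(a)g(b).
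\end{equation}

By (\ref{vec}) there are vectors $a_{si},b_{si}\in\R^d$ of length at most $1$ such that
$U_i(s)=\eta\,Y_i(s)\,b_{si}a_{si}^T$. Let $E_i$ be the $i$th diagonal matrix unit of
size $m\times m$. Then
$$
X(s+1)=AX(s)+\eta\sum_{i=1}^mBE_iC\,X(s)\,b_{si}a_{si}^T .
$$
Take an $N\times d$ matrix $Z$ with $\|Z\|=1$. Expanding the recurrence, we obtain
$\operatorname{tr}Z^TX(n)=\sum_{k=0}^n\eta^kR_k$. Here
$|R_0|=|\operatorname{tr}Z^TA^nX(0)|\le\chi\|X(0)\|$, and for $k\ge1$
$$
R_k=\sum_{t}\sum_{i_1,\dots,i_k}\sum_{\alpha,\beta=1}^N
\Pi_t(E_{i_1},\dots,E_{i_k})_{\alpha\beta}\,
\langle X_\beta(0),b_{t_1i_1}\rangle\langle a_{t_1i_1},b_{t_2i_2}\rangle\cdots
\langle a_{t_ki_k},Z_\alpha\rangle .
$$
Each term contains $k+1$ inner products. Represent them by (\ref{groth}), using
independent copies $(f_0,g_0),\dots,(f_k,g_k)$ of the pair $(f,g)$ defined on the set of
all the vectors involved. Put
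$$
x_\beta=f_0(X_\beta(0)),\qquad p_\alpha=g_k(Z_\alpha),\qquad
\Delta_s^j=\diag\big(g_{j-1}(b_{si})f_j(a_{si})\big)_{i=1}^m .
$$
Then $|x|\le\|X(0)\|$ and $|p|\le1$. Since $\Pi_t$ is multilinear,
$$
R_k=K_G^{k+1}\,\E\sum_tp^T\Pi_t(\Delta^1_{t_1},\dots,\Delta^k_{t_k})x .
$$
Put $\mu=64K_G^2\eta^2n$. By Lemma~\ref{parseval} and the inequality
$(e\mu/k)^k\le e^\mu$,
$$
\eta^k|R_k|\le K_G\,\chi\,2^{-k/2}\Big(\frac{e\mu}k\Big)^{k/2}\|X(0)\|
\le K_G\,\chi\,2^{-k/2}e^{\mu/2}\|X(0)\| .
$$
Sum over $k$ and take the supremum over $Z$. As $K_G/(1-2^{-1/2})<7$ and
$32K_G^2<102$, we obtain (\ref{quadr}). Theorem~\ref{ampl} is proved. \qed

\subsection*{\normalsize Application to desynchronized systems}
A desynchronized system has as many uncertain gains as components. For such systems the
bound which does not depend on $m$ gives a frequency condition that is \emph{necessary}
for stability and has the same constant for any number of components.

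\begin{cor}
Let the desynchronized system of Example~{\rm\ref{desyn}} have a finite overshooting
measure. Then for every $r\in(1,e]$
$$
\inf_D\,\max_{|z|=r}\big\|D(F-I)\big((2z-1)I-F\big)^{-1}D^{-1}\big\|_2
\le\frac{11}{\sqrt{\log r}},
$$
where $D$ runs over the positive diagonal matrices.
\end{cor}

\proof
With $A$, $B$, $C$ from Example~\ref{desyn}, the left side is the number $h$ of the
system $(A/r,B/r,C)$. The time constant of this system is at most $1/\log r$, so
Theorem~\ref{main} applies. \qed

\section*{\centering\normalsize THE EXACT CONSTANT FOR ONE NONLINEARITY}
We conclude with the classical case $m=1$, in which $h=\max_{|z|=1}|G(z)|$. Here the
argument with wedges takes place in the plane. It becomes asymptotically exact once the
vertices of the polygons involved are counted.

\begin{thrm}\label{exact}
Every system {\rm(\ref{sys})} with $m=1$ and time constant at most $L$ satisfies
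\begin{equation}\label{sharp}
\max_{|z|=1}|G(z)|^3\le\frac{32}{27\pi}\,L+1 .
\end{equation}
The coefficient of $L$ is the best possible: $\Gamma_1(L)\sim(32L/27\pi)^{1/3}$ as
$L\to\infty$.
\end{thrm}

\proof
We may assume $h>1$. Put $\eta=1/h$ and $\kappa=4\eta^3/(3\pi)<1$. Take the regime of
Lemma~\ref{dual} with $d=2$ and amplitude $1$, and let $q>e^{-1/L}$. Apply
Lemma~\ref{split} to the regime $q^{-n}X(n)$, $q^{-n}U(n)$ of the system $(A/q,B/q,C)$,
starting from $v_0(\xi)=|\xi_1|+|\xi_2|$. Write $[f]$ for the mean value of $f$ over the
unit circle. Since $\|X(n)\|=1$, there is $c>0$ such that
\begin{equation}\label{grow}
[v_n]\ge c\,q^{-n},\qquad n=0,1,\dots
\end{equation}

In the plane, $S_Wv$ is linear on each of the two sectors of $W$. Indeed, let $l$ be the
linear function that agrees with $v$ on the boundary rays of a sector. Splitting along
these rays gives $S_Wv\le l$ in the sector. By convexity $l\le v$ outside the sector, so
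$S_Wv\ge l$. Thus the unit balls of all the $v_j$ are symmetric polygons. Let $k_j$ be
the number of pairs of opposite vertices of the $j$th polygon that lie in the open wedge
$W_j$. The passage to $v_{j+1}$ destroys these pairs and creates at most two new ones.
Hence
\begin{equation}\label{count}
k_0+\dots+k_{n-1}\le2n+2 .
\end{equation}

For even homogeneous functions of degree one in the plane,
$J(f)=[(\partial_\theta f)^2-f^2]$. Put $\Psi_0(v)=2[v]^2+J(v)$. By Wirtinger's
inequality, $\Psi_0(v)\ge[v]^2$.

Consider one step. Let $\varphi=v_{j+1}-v_j$, and measure $\theta$ from the bisector of
a sector of $W_j$. On the corresponding arc $\varphi=\phi(\tan\theta)\cos\theta$. Here
$\phi\ge0$ is a piecewise linear function on $[-\eta,\eta]$ which has $k_j+1$ pieces and
vanishes at the ends. On this arc
$$
(\partial_\theta\varphi)^2-\varphi^2=\frac{\phi'(\tan\theta)^2}{\cos^2\theta}
-\partial_\theta\big(\phi(\tan\theta)^2\sin\theta\cos\theta\big).
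$$
Substituting $\tau=\tan\theta$, we obtain
$$
\pi J(\varphi)=\int_{-\eta}^\eta\phi'(\tau)^2\,d\tau,\qquad
\pi[\varphi]\le\int_{-\eta}^\eta\phi(\tau)\,d\tau=-\int_{-\eta}^\eta\tau\phi'(\tau)\,d\tau .
$$
In the last integral $\tau$ may be replaced by the midpoint $\bar\tau$ of the piece
containing it, because $\phi'$ is constant on each piece. If the pieces have lengths
$\ell_\nu$, then
$$
\int_{-\eta}^\eta\bar\tau^2\,d\tau=\frac{(2\eta)^3-\sum_\nu\ell_\nu^3}{12}
\le\frac{2\eta^3}3\,\omega_j,\qquad\text{where }\ \omega_j=1-\frac1{(k_j+1)^2}.
$$
The Cauchy--Schwarz inequality now gives $2[\varphi]^2\le\kappa\omega_jJ(\varphi)$.

Put $M=[v_j]$ and $s=[\varphi]$. If $k_j\ge1$, then (\ref{area}) yields
$$
\Psi_0(v_{j+1})-\Psi_0(v_j)\le4Ms+2s^2-\frac{2s^2}{\kappa\omega_j}
\le\frac{2\kappa\omega_j}{1-\kappa\omega_j}\,M^2 .
$$
If $k_j=0$, then $\varphi=0$. In both cases, by the convexity of $\artanh$ on $[0,1)$,
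$$
\log\frac{\Psi_0(v_{j+1})}{\Psi_0(v_j)}\le\log\frac{1+\kappa\omega_j}{1-\kappa\omega_j}
\le2\omega_j\artanh\kappa .
$$
The function $k\mapsto1-(k+1)^{-2}$ is increasing and concave. So (\ref{count}) and
Jensen's inequality give $\limsup_n\frac1n\sum_{j<n}\omega_j\le\frac89$. Comparing with
(\ref{grow}) and letting $q\to e^{-1/L}$, we find that $1/L\le\frac89\artanh\kappa$.
Therefore
$$
h^3\le\frac4{3\pi}\coth\frac9{8L}\le\frac4{3\pi}\Big(\frac{8L}9+1\Big),
$$
which implies (\ref{sharp}).

Conversely, for large $L$ let $Q$ be the largest odd integer with $Q^3\le\pi^2L/2$. By
(\ref{lambda}), the system of Example~\ref{delay} with $m=1$ has $\log|\lambda|\ge1/L$.
As in the proof of Theorem~\ref{main}, it follows that $\Gamma_1(L)\ge1/|\delta|$. By
(\ref{delta}),
$$
|\delta|^{-3}\sim\Big(\frac{4Q}{3\pi}\Big)^3\sim\frac{32}{27\pi}\,L .
$$
The theorem is proved. \qed

All the upper bounds above are uniform in the dimension $N$. If instead $N$ is fixed and
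$L$ is unrestricted, Example~\ref{delay} shows that $h$ can reach $(2N-1)/3$ for
$N\ge2$. We have not proved a matching upper bound in terms of $N$, nor found the
asymptotic constant for $m\ge2$.

\renewcommand{\refname}{\centering\normalsize REFERENCES}
\end{document}
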